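# Adversarial Training for Graph Convolutional Networks: A Short Proof of the Expected Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao et al. (2025) bound the adversarial generalization gap of $K$-layer Graph Convolutional Networks (GCNs) after $T$ steps of SGD. Their bound grows like $\rho^T$, where $\rho=\eta KC_G$ combines the learning rate with an architecture constant. This paper proves that bound, for node and structure attacks at once, by counting the samples that SGD reads. For $n$ i.i.d. samples, a loss that is $v_w$-Lipschitz in the weights, and weights of norm at most $C_w$, the expected signed gap is at most $2v_wC_wT/n$ in absolute value. This implies their bound for every fixed $\rho>1$. The proof uses no smoothness, no layerwise estimate, no recursion and no stability theorem. An example shows that the printed statement needs both qualifications: it fails for $\rho\le1$, and it fails if the absolute value is taken inside the expectation.

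## 1 Introduction

GCNs [Kipf and Welling, 2017] can be misled by small changes to node features or edges. Adversarial training responds by minimizing the worst-case loss, which raises the question of whether a small worst-case training loss carries over to new nodes. The main result of Cao et al. (2025), their Theorems 2 and 3, bounds the expected gap by

$$
\mathcal O\Big((\eta KC_G)^T\Big(\delta+\frac{KC_G}{n}\Big)\Big),\tag{1}
$$

where $\delta\ge0$ is proportional to the attack budget. Their route has four stages. They establish approximate smoothness of the adversarial loss, estimate the effect of the graph convolutions, bound the stability of SGD, and convert stability into generalization.

None of these stages is needed. In $T$ steps, SGD reads at most $T$ samples. The other samples form a held-out set and contribute nothing to the expected gap. Each sample that was read contributes $\mathcal O(1/n)$, as a comparison with the zero weights shows. The resulting factor $T$ is dominated by the exponential in (1).

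The contributions are as follows.

- Under only the Lipschitz and bounded-weight assumptions of Cao et al., we bound the expected signed gap by $2v_wC_wT/n$. This gives (1) whenever $\eta KC_G>1$, for every depth, filter and budget. Appendix A contains the entire proof.
- We show that these qualifications cannot be removed. Bound (1) is false for $\eta KC_G\le1$. It is also false for the expected absolute gap, for which we prove the bound with an additional term of order $n^{-1/2}$.

| Route | Smoothness | Recursion | Second dataset | Stability theorem |
|---|---|---|---|---|
| Cao et al. (2025) | Yes | Yes | Yes | Yes |
| Xiao et al. (2022), general losses | Yes | Yes | Yes | Yes |
| Lei (2023), general losses | No | No | Yes | Yes |
| This paper | No | No | No | No |

Table 1: Ingredients of the arguments. The first row follows the outline in the proceedings version, which does not print the proofs.

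## 2 Related Work

**Generalization of GCNs.** Verma and Zhang (2019) study the stability of one-layer GCNs, and Zhou and Wang (2021) treat several layers. Both obtain bounds exponential in $T$. Adversarial bounds of other kinds come from PAC-Bayes analysis [Sun and Lin, 2024] and transductive Rademacher complexity [Wen et al., 2025].

**Stability-based analysis.** Bousquet and Elisseeff (2002) introduce uniform stability, and Hardt et al. (2016) bound it for SGD by a recursion. Xiao et al. (2022) extend the recursion to adversarial losses through approximate smoothness. Nikolakakis et al. (2023) average it over the replaced sample to cover arbitrary data-independent schedules.

**Unread samples.** The idea behind our proof is old. Treating unused samples as a test set underlies sample compression [Littlestone and Warmuth, 1986]. Hardt et al. (2016, Section 3.5) use the fact that SGD takes time to meet a given sample. The closest work is Lei (2023, Theorem 4.14 and Corollary 4.15), who derives $\mathcal O(T/n)$ stability without smoothness. Combined with the theorem that stability implies generalization, this also yields the rate in our Theorem 1, so that rate is not new. What we add is the observation that it implies (1), a direct proof that bypasses stability, and the range of validity of (1).

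## 3 Problem Setting

**Notations.** The norm of a matrix is its largest absolute row sum. For weights $\mathbf W=(\mathbf W_1,\dots,\mathbf W_K)$, put $\|\mathbf W\|=\max_j\|\mathbf W_j\|$. On a graph with adjacency matrix $\mathbf A$ and filter $g$, the network computes

$$\mathbf X_j=\sigma\big(g(\mathbf A)\mathbf X_{j-1}\mathbf W_j\big),\qquad 1\le j\le K.$$

The training set $S=(\mathbf z_1,\dots,\mathbf z_n)$ is drawn i.i.d. from a distribution $D$. A sample is a labelled node together with the neighbourhood that the network reads, so the loss is a fixed function of the weights and the sample. This is the sampling model of Verma and Zhang (2019), and the one required by the stability theorem that Cao et al. invoke.

An attack is given by a set $\mathcal B(\mathbf z)$ of admissible inputs that does not depend on $\mathbf W$. A node attack moves features by at most $\epsilon_x$, possibly at all nodes. A structure attack replaces $\mathbf A$ by $\widetilde{\mathbf A}$ with $\|\widetilde{\mathbf A}-\mathbf A\|\le\epsilon_A$. The adversarial loss and risks are

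$$
\tilde\ell(\mathbf W,\mathbf z)=\max_{\mathbf V\in\mathcal B(\mathbf z)}\ell(\mathbf W,\mathbf V),\qquad
\widetilde{\mathcal R}_D(\mathbf W)=\mathbb E_{\mathbf z\sim D}\,\tilde\ell(\mathbf W,\mathbf z),\qquad
\widetilde{\mathcal R}_S(\mathbf W)=\frac1n\sum_{i=1}^n\tilde\ell(\mathbf W,\mathbf z_i).
$$

All maps are taken to be measurable and the risks finite.

From a fixed $\mathbf W^{(0)}$, SGD performs

$$
\mathbf W^{(t)}=\mathbf W^{(t-1)}-\eta_t\nabla\tilde\ell(\mathbf W^{(t-1)},\mathbf z_{i_t}),\qquad 1\le t\le T.
$$

The step sizes are fixed, $\eta=\max_t\eta_t$, and the indices $i_t$ are chosen independently of $S$. The symbol $\nabla\tilde\ell$ denotes any fixed choice of gradient, such as $\nabla\ell$ at a maximizing input. The signed gap is

$$
\Delta=\widetilde{\mathcal R}_D(\mathbf W^{(T)})-\widetilde{\mathcal R}_S(\mathbf W^{(T)}),
$$

and $\mathbb E$ averages over both $S$ and SGD.

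## 4 Main Result

We first fix the quantity to be bounded, then list the assumptions and state the bounds. Theorems 2 and 3 correspond to the theorems with the same numbers in Cao et al.

### 4.1 Generalization in Expectation

Cao et al. print the left side of (1) as $\mathbb E_{\rm SGD}|\Delta|$. The stability theorem on which they rely, their Theorem 1, controls $|\mathbb E\Delta|$ instead, and this is the quantity we bound. Section 5 shows that the literal version is false, and Proposition 1 gives a correct replacement. The implied constant in (1) is understood to be independent of $n$, $T$ and the budget.

### 4.2 Assumptions

**Assumption 1.** *For every admissible input $\mathbf V$ and all weights $\mathbf W,\mathbf W'$, we have $|\ell(\mathbf W,\mathbf V)-\ell(\mathbf W',\mathbf V)|\le v_w\|\mathbf W-\mathbf W'\|$.*

**Assumption 2.** *The iterates satisfy $\|\mathbf W^{(t)}\|\le C_w$.*

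**Remarks.** These are Assumptions 1(a) and 4 of Cao et al. Their remaining assumptions serve here only to name the constants in (1):

- $\alpha_w,\alpha_x,\alpha_g$ are Lipschitz constants of $\nabla\ell$ in the weights, the sample and the filter;
- $v_\sigma,\alpha_\sigma$ are Lipschitz constants of $\sigma$ and $\nabla\sigma$;
- $C_x$ bounds the feature norms.

In these terms,

$$
C_G=\max_{1\le j\le K}\alpha_w\,v_\sigma^{2(j-1)+\frac{(K+j-1)(K-j)}2}\alpha_\sigma^{K-j+1}C_x^K\,\|g(\mathbf A)\|^{\frac{K^2+3K-2}2}C_w^{2(j-1)+\frac{(K+j+3)(K-j)}2},
$$

with $\widetilde{\mathbf A}$ in place of $\mathbf A$ for structure attacks. The proof does not use the form of $C_G$. Write $\rho=\eta KC_G$ and, when $\rho>1$,

$$
c=\frac{2v_wC_w}{e\,KC_G\ln\rho}.
$$

### 4.3 Generalization Bounds

One inequality covers both attacks.

**Theorem 1 (Budget-free Bound).** *Under Assumptions 1 and 2, for every attack and all step sizes,*

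$$
|\mathbb E\Delta|\le 2v_wC_w\,\frac{\min\{T,n\}}n .
$$

#### Node Perturbations

**Theorem 2 (Gap under Node Attacks).** *Under Assumptions 1 and 2, if $\rho>1$, then for all $n$, $T$ and $\epsilon_x\ge0$,*

$$
|\mathbb E\Delta|\le c\,(\eta KC_G)^T\Big(\alpha_x\epsilon_x+\frac{KC_G}n\Big).
$$

#### Structural Perturbations

**Theorem 3 (Gap under Structure Attacks).** *Under Assumptions 1 and 2, if $\rho>1$, then the following hold for all $n$, $T$ and $\epsilon_A\ge0$.*

*(a) For the unnormalized filter,*

$$
|\mathbb E\Delta|\le c\,(\eta KC_G)^T\Big(\alpha_g\epsilon_A+\frac{KC_G}n\Big).
$$

*(b) For a normalized filter on a graph of minimum degree $d_{\min}$,*

$$
|\mathbb E\Delta|\le c\,(\eta KC_G)^T\Big(\frac{2\alpha_g\epsilon_A}{d_{\min}+1}+\frac{KC_G}n\Big).
$$

**Remarks.** For $\rho\ge3/2$ we have $c\le2v_wC_w/(KC_G)$, uniformly in the learning rate. Some growth of $c$ as $\rho\downarrow1$ is unavoidable, as Section 5 shows. The budget terms are slack: the attack enters Theorem 1 only through $v_w$ and $C_w$.

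**Remarks.** One may suspect that the base in (1) was meant to be $1+\rho$. Since $T\le(1+\rho)^T/\rho$, Theorem 1 gives that version too, for every $\rho>0$, with constant $2v_wC_w/(\rho KC_G)$. As $\eta\to0$, where (1) as printed is false, the usual recursion can be sharper than counting. Appendix D records it for comparison. Theorems 1–3 do not use it.

The absolute gap obeys the same bound up to sampling noise.

**Proposition 1 (Absolute Gap).** *Let $s^2=\sup_{\|\mathbf W\|\le C_w}\operatorname{Var}_{\mathbf z\sim D}\tilde\ell(\mathbf W,\mathbf z)$. Under Assumptions 1 and 2,*

$$
\mathbb E|\Delta|\le2v_wC_w\frac{\min\{T,n\}}n+\frac s{\sqrt n}.
$$

*Hence, for $\rho>1$, Theorems 2 and 3 hold for $\mathbb E|\Delta|$ after $s/\sqrt n$ is added to their right sides.*

## 5 Limits of the Bound

A single example shows that neither the condition $\rho>1$ nor the position of the absolute value is an artifact of our method. It has budget zero, a case that Cao et al. explicitly include.

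**Proposition 2.** *For every $\rho>0$ there is a one-layer GCN with zero attack budget that satisfies all the assumptions of Cao et al., with constants independent of $n$ and $T$ and with $\eta KC_G=\rho$, and has the following properties. For an absolute constant $\kappa>0$ and every odd $n$:*

*(a) $\lim_{T\to\infty}\mathbb E\Delta\ge\kappa/\sqrt n$;*

*(b) $\mathbb E|\Delta|\ge\kappa/\sqrt n$ when $T=1$.*

**Remarks.** At budget zero, (1) is $\mathcal O(\rho^T/n)$. Part (a) contradicts this for every $\rho\le1$. Part (b) contradicts the version with the absolute value inside the expectation for every $\rho$.

In the example, the law of $\Delta$ does not depend on $\rho$. A constant that stayed bounded as $\rho\downarrow1$ would therefore give (1) at $\rho=1$, which part (a) excludes.

## 6 Conclusions

For i.i.d. samples, a Lipschitz loss and bounded weights, the bound of Cao et al. on the expected signed gap follows from the fact that SGD reads one sample per step. It holds for every $\eta KC_G>1$, and in general for no smaller value. Neither the exponential in $T$ nor the additive budget term is needed. Theorem 1 is informative only when $T$ is small compared with $n$, so explaining generalization over many epochs requires other arguments.

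## Appendix A: Proof of the Main Result

**Proof of Theorem 1.** Put $\phi(\mathbf W,\mathbf z)=\widetilde{\mathcal R}_D(\mathbf W)-\tilde\ell(\mathbf W,\mathbf z)$, so that $\Delta=\frac1n\sum_i\phi(\mathbf W^{(T)},\mathbf z_i)$. Maxima and averages of $v_w$-Lipschitz functions are $v_w$-Lipschitz, so $\phi$ is $2v_w$-Lipschitz in $\mathbf W$. By definition, $\phi(\mathbf W,\mathbf z)$ has mean zero over $\mathbf z\sim D$ for each fixed $\mathbf W$.

Condition on the indices and let $J=\{i_1,\dots,i_T\}$. The samples remain i.i.d., and $\mathbf W^{(T)}$ is a function of $(\mathbf z_j)_{j\in J}$. Hence $\mathbb E\phi(\mathbf W^{(T)},\mathbf z_i)=0$ for $i\notin J$. Also $\mathbb E\phi(\mathbf 0,\mathbf z_i)=0$ for every $i$. Therefore

$$
|\mathbb E\Delta|=\frac1n\Big|\sum_{i\in J}\mathbb E\big[\phi(\mathbf W^{(T)},\mathbf z_i)-\phi(\mathbf 0,\mathbf z_i)\big]\Big|\le\frac{|J|}n\cdot2v_wC_w .
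$$

Use $|J|\le\min\{T,n\}$ and average over the indices. ∎

**Proof of Theorems 2 and 3.** The inequality $eu\le e^u$ at $u=T\ln\rho$ gives $T\le\rho^T/(e\ln\rho)$. Theorem 1 then gives $|\mathbb E\Delta|\le c\,\rho^T KC_G/n$, and the budget terms are nonnegative. ∎

## Appendix B: Proof of Proposition 1

Condition on the indices again, and set

$$
M=\frac1n\sum_{i\in J}\phi(\mathbf 0,\mathbf z_i)+\frac1n\sum_{i\notin J}\phi(\mathbf W^{(T)},\mathbf z_i).
$$

The Lipschitz bound gives $|\Delta-M|\le2v_wC_w|J|/n$ pointwise.

The terms of the first sum are independent and centred. Given $(\mathbf z_j)_{j\in J}$, the first sum is fixed, and the terms of the second are independent and centred. So all $n$ terms are uncorrelated, and each has second moment at most $s^2$. Thus $\mathbb E|M|\le(\mathbb EM^2)^{1/2}\le s/\sqrt n$, which proves the bound. The last assertion follows as in Appendix A. ∎

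## Appendix C: Proof of Proposition 2

**The model.** Take a graph without edges, so that $g(\mathbf A)=\mathbf I$. Let $K=1$, let $\sigma$ be the identity, let every feature equal $1$, and let the labels be uniform on $\{\pm1\}$. The loss reads one output coordinate, with weight $w$, and any other weight stays at zero. It equals $\psi(yw)$, where $\psi(1)=0$ and

$$
\psi'(u)=-\frac{1-u^2}{2+u}\quad(|u|\le1),\qquad\psi'(u)=0\quad(|u|>1).
$$

The function $\psi'$ is Lipschitz and compactly supported. So the loss is Lipschitz in $w$, and its gradient is Lipschitz in $w$, in the sample and in the filter.

Take $w_0=0$, $\eta_t=1$ and independent uniform indices. For $|w|<1$, a step with label $y$ is

$$
w\mapsto w+\frac{y(1-w^2)}{2+yw}=\frac{w+y/2}{1+yw/2}=\tanh(\operatorname{artanh}w+y\theta),\qquad\theta=\operatorname{artanh}\tfrac12 .
$$

Hence $w_T=\tanh\big(\theta\sum_{t\le T}y_{i_t}\big)$, and we may take $C_w=C_x=v_\sigma=1$. Since $\nabla\sigma$ is constant, every $\alpha_\sigma>0$ is admissible. Thus $\eta KC_G=\alpha_w\alpha_\sigma$ can be given any positive value.

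**The gap.** Let $\bar y$ be the mean training label and let $q(w)=\frac12(\psi(-w)-\psi(w))$. The function $q$ is odd, continuous and strictly increasing on $[-1,1]$. The two risks are

$$
\tfrac12\psi(w)+\tfrac12\psi(-w)\qquad\text{and}\qquad\tfrac{1+\bar y}2\psi(w)+\tfrac{1-\bar y}2\psi(-w),
$$

so $\Delta=\bar y\,q(w_T)$.

For odd $n$ we have $\bar y\ne0$. Given $S$, the strong law of large numbers yields $w_T\to\operatorname{sign}\bar y$ almost surely. By bounded convergence, $\mathbb E\Delta\to q(1)\,\mathbb E|\bar y|$. For $T=1$ we have $|w_1|=\frac12$, so $\mathbb E|\Delta|=q(\frac12)\,\mathbb E|\bar y|$.

Finally, $\mathbb E\bar y^2=1/n$ and $\mathbb E\bar y^4\le3/n^2$. Hölder's inequality $\mathbb E\bar y^2\le(\mathbb E|\bar y|)^{2/3}(\mathbb E\bar y^4)^{1/3}$ then gives $\mathbb E|\bar y|\ge(3n)^{-1/2}$. Both claims hold with $\kappa=q(\frac12)/\sqrt3$. ∎

## Appendix D: Small Learning Rates

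This appendix concerns the variant of (1) with base $1+\rho$ and a constant uniform in $\eta$. The argument is the recursion of Xiao et al. (2022), averaged as in Nikolakakis et al. (2023).

**Proposition 3.** *Suppose that Assumption 1 holds and that $\nabla\tilde\ell$ is $\nabla\ell$ at a maximizing input, with norm at most $B$. Suppose also that $\nabla\ell$ at the clean input is $\alpha_w$-Lipschitz in $\mathbf W$, and that an admissible perturbation changes $\nabla\ell$ by at most $\delta$. Then*

$$
|\mathbb E\Delta|\le2v_w\eta\Big(2\delta+\frac Bn\Big)\sum_{t=0}^{T-1}(1+\eta\alpha_w)^t .
$$

*If $\alpha_w\le KC_G$, this is at most $\frac{2v_w}{KC_G}(1+\rho)^T\big(2\delta+\frac Bn\big)$.*

Under the assumptions of Cao et al., $B$ is finite, and one may take $\delta=\alpha_x\epsilon_x$ for node attacks or $\delta=\alpha_g\max\|g(\widetilde{\mathbf A})-g(\mathbf A)\|$ for structure attacks.

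**Proof.** Condition on the indices. Let $\mathbf U_i^{(t)}$ be the run that skips every step with $i_t=i$, and put $d_t=\frac1n\sum_i\|\mathbf W^{(t)}-\mathbf U_i^{(t)}\|$. Since $\mathbf U_i^{(T)}$ does not depend on $\mathbf z_i$, we have $\mathbb E\phi(\mathbf U_i^{(T)},\mathbf z_i)=0$. Hence $|\mathbb E\Delta|\le2v_w\mathbb Ed_T$.

Passing through the clean gradient gives

$$
\|\nabla\tilde\ell(\mathbf W,\mathbf z)-\nabla\tilde\ell(\mathbf U,\mathbf z)\|\le\alpha_w\|\mathbf W-\mathbf U\|+2\delta .
$$

At step $t$ this applies to every $i\ne i_t$, while the distance for $i=i_t$ grows by at most $\eta B$. Thus $d_0=0$ and $d_t\le(1+\eta\alpha_w)d_{t-1}+\eta(2\delta+B/n)$. Iterating proves the first bound, and summing the geometric series with ratio $1+\rho$ proves the second. ∎
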